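# THE CHOICE OF THE DENSITY IN THE MONTE CARLO METHOD AND THE MAJORANT CHARACTERISTIC OF THE SPACES $\mathbf F_\psi(\Omega)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majorant characteristic of a space $\mathbf F_\psi(\Omega)$ bounds certain integrals that do not depend on the sampling density. We prove a converse, up to a change of density, which is sharp if $\psi$ grows at most doubly exponentially. For $\psi(u)=u^\alpha$ we find when the same bound for the increments of an integrand guarantees a density for which the Monte Carlo method has accuracy of order $n^{-1/2}$ in $C(T)$. The condition takes different forms for $\alpha<\frac12$, $\alpha=\frac12$, and $\alpha>\frac12$. It is sufficient on every compact metric space. It is necessary on cubes for concave moduli of continuity satisfying a monotonicity assumption.

*Key words and phrases.* Spaces $\mathbf F_\psi(\Omega)$, majorant characteristic, change of density, importance sampling, Monte Carlo method.

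## 1. Introduction

This paper starts from the work of Kozachenko and Mlavets [1]; see also [2] and [3, Chapter 9]. They write an integral $I(t)=\int g(s,t)\,d\mu(s)$ as the mean of the process $\xi(t)=g(\cdot,t)/p$, where $p$ is a given probability density. They assume that the increments of $\xi$ have modulus $\sigma$ in a space $\mathbf F_\psi(\Omega)$ of Ermakov and Ostrovskiĭ [4], that this space satisfies an inequality for independent sums called condition $\mathbf H$, and that an entropy integral converges. Then $n$ observations give accuracy of order $n^{-1/2}$ in $C(T)$.

The entropy integral is built from the majorant characteristic $\varkappa$, which bounds the expected maximum of finitely many increments. This expected maximum is the same for every density $p$, whereas the norm of the increments is not. We therefore ask the following question. *If an integrand satisfies the majorant inequality, can the density be chosen so that the hypothesis of [1], or at least its conclusion, holds?*

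For the hypothesis, Theorem 2.1 shows that a family whose integrated maxima grow like $m(n)$ can be placed in $\mathbf F_\psi(\Omega)$ if $\sum_n(m(n)-m(n-1))/\varkappa(n)<\infty$. For concave $m$ and $\psi$ of at most doubly exponential growth, this test is exact. It fails for $m=\varkappa$.

For the conclusion, let $\psi(u)=u^\alpha$, $T=[0,1]^d$, and
$$b_k=2^{k\max(\alpha,1/2)}\,\sigma\big(2^{-2^k/d}\big),\qquad k\ge1 .$$
If $\alpha\ge\frac12$, the entropy condition of [1] reads $\sum b_k<\infty$. Suppose that $\sigma$ is concave and $b_k$ is nonincreasing up to a constant factor. We prove that every integrand satisfying the majorant inequality admits a density giving the rate $n^{-1/2}$ if and only if
$$\sum b_k^{2/3}<\infty\quad(\alpha<\tfrac12),\qquad \sum k^3b_k^2<\infty\quad(\alpha=\tfrac12),\qquad \sum k^2b_k^2<\infty\quad(\alpha>\tfrac12).$$
Moreover, if $\alpha\ge\frac12$ and $b_k\asymp k^{-\gamma}$ with $1<\gamma<\frac32$, then the best guaranteed rate is $n^{1-\gamma}$, even when the density may depend on $n$.

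Changes of density in $L_1$ go back to Nikishin [5]. Maurey [6] and Pisier [7] characterized the families that can be placed in $L_u$ and in weak $L_u$, and factorization through Orlicz spaces is studied in [8]. Those criteria are vector inequalities with arbitrary coefficients, while only unweighted maxima are available to us. Hinrichs [9] used a change of density to obtain the rate $n^{-1/2}$ for each single integrand of a Hilbert space; there the supremum over integrands stands outside the expectation. Beh and Morio [10] study optimal densities for several expectations at once. The theorem of Jain and Marcus [11] applies after a change of density if $g$ has an integrable Lipschitz factor in a suitable metric. No such factor is assumed here.

Section 2 treats the hypothesis of [1]. Section 3 constructs densities for integrands on a compact set. The results on reliability and accuracy are proved in Section 4, which ends with examples.

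## 2. $\mathbf F_\psi(\Omega)$-spaces and changes of density

Let $\mu$ be a $\sigma$-finite measure on $(\mathcal S,\mathcal A)$. A probability density $p$ is *admissible* for a family $\mathcal G\subset L_1(\mu)$ if every $g\in\mathcal G$ vanishes almost everywhere on $\{p=0\}$. Only admissible densities are considered.

**Definition 2.1** ([2]). Let $\psi(u)$, $u\ge1$, be continuous and increasing to infinity. The space $\mathbf F_\psi(\Omega)$ consists of the random variables with finite norm $\|\xi\|_\psi=\sup_{u\ge1}(\mathsf E|\xi|^u)^{1/u}/\psi(u)$.

We normalize $\psi(1)=1$. We write $\|g\|_{\psi,p}$ for the norm of $g/p$ under the probability measure $p\,d\mu$, and put
$$\varkappa(x)=\inf_{u\ge1}x^{1/u}\psi(u),\qquad x\ge1 .$$
This is the majorant characteristic of [1, Theorem 2.5], since the supremum there is attained at $u=1$. The function $\varkappa$ is concave and increases to infinity, $\varkappa(1)=1$, and $\varkappa(x)/x$ is nonincreasing. If $\psi(u)=u^\alpha$, then $\varkappa(x)\asymp(1+\ln x)^\alpha$.

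**Definition 2.2.** For a family $\mathcal G\subset L_1(\mu)$, let
$$m_{\mathcal G}(n)=\sup_{g_1,\dots,g_n\in\mathcal G}\int\max_{i\le n}|g_i|\,d\mu,\qquad \|\mathcal G\|_\psi=\inf_p\sup_{g\in\mathcal G}\|g\|_{\psi,p}.$$

Since $\mathsf E\max_{i\le n}|\xi_i|\le(\sum_i\mathsf E|\xi_i|^u)^{1/u}$, we have the majorant inequality
$$m_{\mathcal G}(n)\le\varkappa(n)\|\mathcal G\|_\psi. \tag{1}$$

**Theorem 2.1.** *Let $m(n)$ be a nondecreasing sequence with $m(0)=0$, and let*
$$D=\sum_{n\ge1}\frac{m(n)-m(n-1)}{\varkappa(n)} .$$

(a) *If $m_{\mathcal G}\le m$, then $\|\mathcal G\|_\psi\le D$.*

(b) *Suppose that $m$ is concave and $\psi(u)\le\exp(K^u)$ for some $K>1$. Then there is a family with $m_{\mathcal G}=m$ and $\|\mathcal G\|_\psi\ge c_KD$, where $c_K>0$ depends only on $K$.*

*Proof.* (a) We may assume that $D<\infty$ and $\mathcal G\ne\{0\}$. Fix $\theta>1$ and put $h_0=0$. Choose $g_n\in\mathcal G$ successively so that
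$$d_n:=\int(|g_n|-h_{n-1})_+\,d\mu\ \ge\ \frac1\theta\sup_{g\in\mathcal G}\int(|g|-h_{n-1})_+\,d\mu ,$$
and let $h_n=\max(h_{n-1},|g_n|)$. Then $d_1+\dots+d_n=\int h_n\,d\mu\le m(n)$. Summation by parts gives $A:=\sum d_n/\varkappa(n)\le D$. Define the density
$$p=\sum_np_n,\qquad p_n=\frac{h_n-h_{n-1}}{A\varkappa(n)} .$$

Given $g\in\mathcal G$, put $y_n=\min(|g|,h_n)-\min(|g|,h_{n-1})$. Then
$$0\le y_n\le A\varkappa(n)p_n,\qquad \sum_{n\ge i}\int y_n\,d\mu\le\int(|g|-h_{i-1})_+\,d\mu\le\theta d_i .$$
Since $\sum1/\varkappa(n)=\infty$, we have $\liminf d_n=0$. Hence $|g|=\sum y_n$ almost everywhere, and $p$ is admissible. By Jensen's inequality,
$$|g|^up^{1-u}\le\sum_ny_n(y_n/p_n)^{u-1}\le A^{u-1}\sum_ny_n\varkappa(n)^{u-1}.$$
The definition of $\varkappa$ gives
$$\varkappa(n)^{u-1}\le\psi(u)^u\frac n{\varkappa(n)}\le\psi(u)^u\sum_{i\le n}\frac1{\varkappa(i)} .$$
Changing the order of summation, we obtain
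$$\int|g|^up^{1-u}\,d\mu\le A^{u-1}\psi(u)^u\sum_i\frac{\theta d_i}{\varkappa(i)}=\theta A^u\psi(u)^u .$$
Thus $\|g\|_{\psi,p}\le\theta D$, and it remains to let $\theta\to1$.

(b) First we check that
$$\varkappa\big(n(1+\ln n)^2\big)\le C_K\varkappa(n). \tag{2}$$
It suffices to consider $n$ larger than a number depending on $K$. With $v=\ln\ln n/(2\ln K)$ we have
$$\ln\varkappa(n)\le v^{-1}\ln n+\sqrt{\ln n}\le2v^{-1}\ln n .$$
So the infimum defining $\varkappa(n)$ is attained at some $u\ge v/2$. For this $u$ the factor $(1+\ln n)^{2/u}$ is bounded in terms of $K$, which proves (2).

Let $\mu$ be the counting measure on $\mathbb N$, and let $\mathcal G$ consist of the functions $g_n=(m(n)-m(n-1))\mathbf 1_{\{n\}}$. By concavity $m_{\mathcal G}=m$. If $\|g_n\|_{\psi,p}\le A$ and $g_n\neq0$, direct calculation gives
$$m(n)-m(n-1)\le A\,p(n)\,\varkappa(1/p(n)).$$
The function $x\varkappa(1/x)$ is nondecreasing, so we may replace $p(n)$ by $p'(n)=\max\{p(n),\,n^{-1}(1+\ln n)^{-2}\}$. Now (2) yields $D\le AC_K\sum_np'(n)\le AC_K'$. ∎

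The constant $1$ in (a) is attained by a family consisting of one function.

**Corollary 2.1.** *If $\mathcal G$ has $N$ elements and $m_{\mathcal G}\le\varkappa$, then $\|\mathcal G\|_\psi\le1+\ln\varkappa(N)$. If $\psi(u)\le\exp(K^u)$, this order is attained, and there is a countable family with $m_{\mathcal G}=\varkappa$ and $\|\mathcal G\|_\psi=\infty$.*

*Proof.* Take $m(n)=\varkappa(\min(n,N))$ for $n\ge1$, where $N\le\infty$. Since $\varkappa(n)\le2\varkappa(n-1)$, the sum $D$ lies between $1+\frac12\ln\varkappa(N)$ and $1+\ln\varkappa(N)$. ∎

We shall also use a single step of the above construction. It is the exhaustion argument familiar from Nikishin's theorem [5].

**Lemma 2.1.** *If $m_{\mathcal G}(n)\le M$, then there is $h\ge0$ such that $\int h\,d\mu\le M$ and $\int(|g|-h)_+\,d\mu\le M/n$ for all $g\in\mathcal G$.*

*Proof.* Start with $h=0$. As long as some $g$ violates the second inequality, replace $h$ by $\max(h,|g|)$. Each step adds more than $M/n$ to $\int h\,d\mu$, so there are fewer than $n$ steps. ∎

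## 3. Densities for integrands defined on a compact set

Let $(T,\rho)$ be a compact metric space of diameter $\rho_0>0$. Let $\sigma$ be continuous and increasing, with $\sigma(0)=0$. An *integrand* is a function $g(s,t)$ on $\mathcal S\times T$ that is integrable in $s$ and continuous in $t$. The measure space is regarded as part of the integrand.

**Definition 3.1.** An integrand satisfies *condition* $\mathbf M$ if $\int|g(s,t_0)|\,d\mu(s)\le\sigma(\rho_0)$ for some $t_0$, and
$$\int\max_{i\le\nu}|g(s,t_i)-g(s,t_i')|\,d\mu(s)\le\varkappa(\nu)\,\sigma(h) \tag{3}$$
for all $\nu\ge1$, all $h\le\rho_0$, and all pairs with $\rho(t_i,t_i')\le h$.

The first requirement is only a normalization. By (1), inequality (3) follows from the assumption $\sup_{\rho(t,t')\le h}\|\xi(t)-\xi(t')\|_\psi\le\sigma(h)$ of [1], whichever density is used there.

Given a density $p$, let $s_1,s_2,\dots$ be independent with distribution $p\,d\mu$. Put
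$$R_nf=\frac1n\sum_{i=1}^n\frac{f(s_i)}{p(s_i)}-\int f\,d\mu,\qquad Z_n(t)=\frac1n\sum_{i=1}^n\frac{g(s_i,t)}{p(s_i)},\qquad \Delta_n=\sup_{t\in T}|Z_n(t)-I(t)| .$$

Let $N_k=2^{2^k}$. Fix positive numbers $\rho_0\ge\rho_1\ge\cdots$ tending to zero such that, for $k\ge1$, the space $T$ is covered by $N_k$ closed balls of radius $\rho_k$. From now on $\psi(u)=u^\alpha$ with $\alpha>0$, and
$$\sigma_k=\sigma(\rho_k),\qquad a_{kj}=2^{j\alpha}\sigma_k,\quad 0\le j\le k .$$
Unless stated otherwise, the positive constants $C$ and $c$ depend only on $\alpha$.

**Lemma 3.1.** *Let $q$ be a density, and let $\mathcal F$ be a set of at most $N_{k+1}$ functions with $|f|\le q$ and $\int|f|\,d\mu\le1/N_j$. If $p\ge wq$ and $x=nw$, then*
$$\mathsf E\max_{f\in\mathcal F}|R_nf|\le C\min\Big(1,\frac{2^{k-j}}x\Big)+C\,\mathbf 1_{\{2^k\le n\}}\,\frac{2^{k/2}}{N_j^{1/4}\sqrt x}\,.$$

*Proof.* The left-hand side is at most $2$, because $|f|\le q$. Let $w>0$ and $Y=wf(s_1)/p(s_1)$. Then $|Y|\le1$ and $\mathsf EY^2\le w/N_j$. For $0<\lambda\le\frac12\ln N_j$ it follows that
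$$\ln\mathsf Ee^{\pm\lambda xR_nf}\le n\lambda^2e^\lambda\,\mathsf EY^2\le x\lambda^2N_j^{-1/2}.$$
Since $\ln(2N_{k+1})\le2^{k+2}$, Jensen's inequality gives
$$\mathsf E\max_{f\in\mathcal F}|R_nf|\le\frac{2^{k+2}}{\lambda x}+\lambda N_j^{-1/2}.$$
Take $\lambda=\min\{\frac12\ln N_j,\ 2^{k/2}N_j^{1/4}x^{-1/2}\}$. The bound becomes $C(2^{k-j}/x+2^{k/2}N_j^{-1/4}x^{-1/2})$. If $2^k>n$, then $x<2^k$, and the second term is at most a constant multiple of the first. ∎

In the next proof the links of the chaining are truncated at several heights, as in the bracketing method [12]. Each of the resulting layers receives its own share of the sample.

**Theorem 3.1.** *Let $g$ satisfy condition $\mathbf M$ and let $\sum2^{k\alpha}\sigma_k<\infty$. Let $w_{kj}$ and $z_k$ be nonnegative numbers with $\sum_{j\le k}w_{kj}\le1$ and $\sum z_k\le1$, the first sum being over all pairs $0\le j\le k$. Then there is a density $p$ such that*
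$$\sup_t|g(s,t)|\le Cp(s)\sum_k2^{k\alpha}\sigma_k \tag{4}$$
*and, for all $n$,*
$$\mathsf E\Delta_n\le C\sum_{k\ge0}\sum_{j=0}^ka_{kj}\min\Big(1,\frac{2^{k-j}}{nw_{kj}}\Big)+\frac C{\sqrt n}\sum_{2^k\le n}\frac{2^{k/2}\sigma_k}{\sqrt{z_k}} . \tag{5}$$

*Proof.* We may assume that $g$ is not zero. For $k\ge1$, let $T_k$ be a $\rho_k$-net with at most $N_k$ points, and let $\pi_kt\in T_k$ be a point nearest to $t$. Put
$$\mathcal L_0=\{g(\cdot,t):t\in T_1\},\qquad \mathcal L_k=\{g(\cdot,t)-g(\cdot,\pi_kt):t\in T_{k+1}\},\quad k\ge1 .$$
Then $|\mathcal L_k|\le N_{k+1}$ and $m_{\mathcal L_k}\le2\sigma_k\varkappa$. For $t\in T_{k+1}$, the function $g(\cdot,t)$ is a sum of one element from each of $\mathcal L_0,\dots,\mathcal L_k$. The function $I$ is continuous by (3), and so are $g(s,\cdot)$ and $Z_n$. Therefore
$$\Delta_n\le\sum_k\max_{f\in\mathcal L_k}|R_nf|,\qquad \sup_t|g(\cdot,t)|\le G:=\sum_k\max_{f\in\mathcal L_k}|f| ,$$
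and $\int G\,d\mu\le C\sum2^{k\alpha}\sigma_k$.

Fix $k$. For $j<k$, let $h_j$ be given by Lemma 2.1 for the family $\mathcal L_k$ and the integer $N_{j+1}$. Let $h_k=\max_{f\in\mathcal L_k}|f|$. Put $H_{-1}=0$ and $H_j=\max(h_0,\dots,h_j)$. Every $f\in\mathcal L_k$ equals $f_0+\dots+f_k$, where
$$f_j=\operatorname{sign}f\cdot\big(\min(|f|,H_j)-\min(|f|,H_{j-1})\big).$$
We have $|f_j|\le h_j$ and $\int h_j\,d\mu\le Ca_{kj}$. Also $|f_0|\le|f|$, and $|f_j|\le(|f|-h_{j-1})_+$ for $j\ge1$. Hence there are densities $q_{kj}$ such that
$$|f_j|\le Ca_{kj}\,q_{kj},\qquad \int|f_j|\,d\mu\le Ca_{kj}/N_j\qquad\text{for all }f\in\mathcal L_k .$$

Take any density $p$ with
$$3p\ge\frac G{\int G\,d\mu}+\sum_{k\ge0}\sum_{j=0}^k\big(w_{kj}+2^{-j-1}z_k\big)q_{kj}.$$
It satisfies (4). Apply Lemma 3.1 to each set $\{f_j/(Ca_{kj}):f\in\mathcal L_k\}$. Use $3x\ge nw_{kj}$ in the first term and $3x\ge n2^{-j-1}z_k$ in the second. Since $\sum_j2^{j(\alpha+1/2)}N_j^{-1/4}<\infty$, summation gives (5). ∎

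If the two sums of weights are bounded by a constant instead of by $1$, rescaling shows that (5) holds with another $C$.

## 4. Reliability and accuracy in the space $C(T)$ for the best choice of the density

**Definition 4.1** ([1]). The estimate $Z_n$ has *reliability* $1-\delta$ and *accuracy* $\varepsilon$ in $C(T)$ if $\mathsf P\{\Delta_n>\varepsilon\}\le\delta$.

Put $\bar\alpha=\max(\alpha,\frac12)$, $b_k=2^{k\bar\alpha}\sigma_k$ for $k\ge0$, and
$$B=\begin{cases}\big(\sum_kb_k^{2/3}\big)^{3/2},&\alpha<\frac12,\\[3pt] \big(\sum_k(k+1)^3b_k^2\big)^{1/2},&\alpha=\frac12,\\[3pt] \big(\sum_k(k+1)^2b_k^2\big)^{1/2},&\alpha>\frac12.\end{cases}$$

**Theorem 4.1.** *Let $(T,\rho)$ be a compact metric space, let $g$ satisfy condition $\mathbf M$ with $\psi(u)=u^\alpha$, and let $B<\infty$. Then there is a density such that $\mathsf E\Delta_n\le CB/\sqrt n$ for all $n$. With this density, $Z_n$ has reliability $1-\delta$ and accuracy $\varepsilon$ whenever*
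$$n\ge C\,\frac{B^2}{\varepsilon^2}\Big(1+\ln\frac1\delta\Big). \tag{6}$$

*Proof.* By homogeneity we assume that $B=1$. In all three cases Hölder's inequality gives $\sum b_k\le C$ and $\sum(2^{k/2}\sigma_k)^{2/3}\le C$. We apply Theorem 3.1 with $z_k=(2^{k/2}\sigma_k)^{2/3}$. The second term of (5) is then at most $C/\sqrt n$.

Write $i=k-j$, $c_{kj}=2^{i/2}a_{kj}$, and $\chi(y)=\min(y^{1/2},y^{-1/2})$. The double sum in (5), multiplied by $\sqrt n$, equals
$$U=\sum_{k,j}\frac{c_{kj}}{\sqrt{w_{kj}}}\,\chi\big(nw_{kj}2^{-i}\big).$$
We need weights with $\sum w_{kj}\le C$ for which $U\le C$ uniformly in $n$. Note that
$$\sum_l\chi(y_l)\le C\qquad\text{if }y_l\ge\sqrt2\,y_{l+1}>0\text{ for all }l . \tag{7}$$
Put $\theta=|\alpha-\frac12|$, $J_l=\{k:2^l\le k+1<2^{l+1}\}$, and $\beta_l=\sum_{k\in J_l}b_k$.

*The case $\alpha<\frac12$.* Here $c_{kj}=2^{-j\theta}b_k$. Take $w_{kj}=c_{kj}^{2/3}$. Then $U\le\sum w_{kj}\le C$.

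*The case $\alpha>\frac12$.* Here $c_{kj}=2^{-i\theta}b_k$, and $\sum2^l\beta_l^2\le1$ by the Cauchy–Schwarz inequality. Let $v_l=\sum_{r\ge l}2^{(r-l)/2}\beta_r^2$. Then
$$v_l\ge\beta_l^2,\qquad v_l\ge\sqrt2\,v_{l+1},\qquad \sum_l2^lv_l\le C .$$
Take $w_{kj}=2^{-i\theta}v_l$ for $k\in J_l$. These weights have a bounded sum, and by (7)
$$U\le\sum_{i\ge0}2^{-i\theta/2}\sum_l\chi\big(nv_l2^{-i(1+\theta)}\big)\le C .$$

*The case $\alpha=\frac12$.* Here $c_{kj}=b_k$ and $\sum4^l\beta_l^2\le1$. For $k\in J_l$ take
$$w_{kj}=v_{li}:=\big(\beta_l^2+8^{-l}\big)\Big(\frac{2^l}{i+1}\Big)^{1/2}.$$
The sum of the weights is at most $C\sum4^l(\beta_l^2+8^{-l})\le C$. Further, $U\le\sum_lU_l$, where
$$U_l=\sum_{0\le i<2^{l+1}}\Big(\frac{i+1}{2^l}\Big)^{1/4}\chi(y_{li}),\qquad y_{li}=nv_{li}2^{-i}.$$
Let $\lambda=1+\log_2n$. Since $2^{-3l-1}\le v_{li}\le2$, we have
$$2^{\lambda-5\cdot2^l}\le y_{li}\le2^{\lambda-i}.$$
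Using (7) for $i\le\lambda$ and the upper bound on $y_{li}$ for $i>\lambda$, we get $U_l\le C(\lambda/2^l)^{1/4}$. So the terms with $2^l>\lambda/10$ have a bounded sum. If $2^l\le\lambda/10$, the lower bound on $y_{li}$ gives $U_l\le C2^l2^{-\lambda/4}$. These terms add up to at most $C\lambda2^{-\lambda/4}\le C$.

Thus $\mathsf E\Delta_n\le C/\sqrt n$ in all cases. By (4), changing one observation changes $\Delta_n$ by at most $C/n$. The bounded differences inequality [13] then gives $\mathsf P\{\Delta_n>\mathsf E\Delta_n+x\}\le e^{-cnx^2}$, and (6) follows. ∎

In the rest of this section $T=[0,1]^d$ carries the maximum metric, $\rho_0=1$, and $\rho_k=N_k^{-1/d}$ for $k\ge1$.

**Theorem 4.2.** *Let $\psi(u)=u^\alpha$, let $\sigma$ be concave, and suppose that $b_l\le Lb_k$ for all $l\ge k$. Then there is an integrand satisfying condition $\mathbf M$ such that, for every density,*
$$\sup_n\sqrt n\,\mathsf E\Delta_n\ge cB, \tag{8}$$
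*where $c$ depends only on $\alpha$, $d$, and $L$. If $B=\infty$, then there are no density and no constant $K$ for which $Z_n$ has reliability $7/8$ and accuracy $K/\sqrt n$ for all large $n$.*

*Proof.* In this proof the constants may depend on $\alpha$, $d$, and $L$. Let $k_0=4+\lceil\log_2d\rceil$, and for $k\ge1$ put
$$b_k'=\min_{l\le k+k_0}b_l,\qquad r_k=2^{-k\bar\alpha}b_k' .$$
Then $b_k'$ is nonincreasing, $b_k'\ge b_{k+k_0}/L$, $r_k\le C\sigma_{k+k_0}$, and $\rho_{k+k_0}\le N_{k+3}^{-2}$. Concavity gives $\rho_k\sigma_0\le\sigma_k\le\sigma_0$, so any fixed number of initial terms $b_k$ are comparable with each other. It is therefore enough to prove (8) with the series in $B$ formed from $b_k'$, $k\ge8$.

*Step 1. The integrand.* Let $\mathcal S$ be the disjoint union of sets $\mathcal S_{kj}$, $1\le j\le k$. The set $\mathcal S_{kj}$ has $2^{k-j}N_j$ points of equal mass, and $\mu(\mathcal S_{kj})=1$. Put $\mathcal S_k=\bigcup_j\mathcal S_{kj}$. Let $\mathcal F_k$ consist of the zero function and all functions
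$$2^{j\alpha}r_k\mathbf 1_A,\qquad A\subset\mathcal S_{kj},\quad |A|=2^{k-j},\quad 1\le j\le k .$$
Here $\mu(A)=1/N_j\le\frac14$. For a given $j$ there are at most $(eN_j)^{2^{k-j}}\le N_k^2$ such sets. Hence $|\mathcal F_k|\le q_k/2$, where $q_k=N_k^4$.

List $\mathcal F_k$, with repetitions, as $f_0=0,f_1,\dots,f_{q_k/2-1}$. Let $F_k(s,x)$ be continuous and $1$-periodic in $x$, equal to $f_a(s)$ for $x\in[2a/q_k,(2a+1)/q_k]$, and linear on the intervals in between. Put $Q_0=1$ and $Q_k=q_1\cdots q_k\le N_{k+3}$. Denoting the first coordinate of $t$ by $t^{(1)}$, define
$$g(s,t)=F_k\big(s,Q_{k-1}t^{(1)}\big),\qquad s\in\mathcal S_k .$$
In the variable $t^{(1)}$, each of the above intervals of constancy at level $k$ is a full period of level $k+1$. By nested intervals,
$$\text{for any choice of }f^{(k)}\in\mathcal F_k\text{ there is }t\text{ with }g(\cdot,t)=\sum_kf^{(k)} . \tag{9}$$

*Step 2. Condition $\mathbf M$.* We have $g(\cdot,0)=0$. Let $\rho(t,t')\le h$. On $\mathcal S_k$, the function $|g(\cdot,t)-g(\cdot,t')|$ is at most $\min(1,hQ_k)$ times the maximum of four elements of $\mathcal F_k$. The integral of the maximum of $4\nu$ elements of $\mathcal F_k$ is at most
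$$r_k\sum_j2^{j\alpha}\min(1,4\nu/N_j)\le Cr_k\varkappa(\nu).$$
It remains to show that $\sum_kr_k\min(1,hQ_k)\le C\sigma(h)$. The terms with $\rho_{k+k_0}\le h$ contribute at most $C\sigma(h)$, since $r_k$ decreases geometrically. If $\rho_{k+k_0}>h$, concavity gives
$$r_khQ_k\le C\sigma(h)\rho_{k+k_0}Q_k\le C\sigma(h)/N_{k+3},$$
which is summable. Thus $g/C$ satisfies condition $\mathbf M$.

*Step 3. The error on one set $\mathcal S_{kj}$.* Fix a density. It is positive at every point of $\mathcal S$ by admissibility. Let $V=\sup_n\sqrt n\,\mathsf E\Delta_n$, and let $P_{kj}$ be the probability of $\mathcal S_{kj}$. By (9),
$$V\ge\sqrt n\sum_k\mathsf E\max_{f\in\mathcal F_k}R_nf , \tag{10}$$
and all the terms are nonnegative. We claim that
$$\mathsf E\max_{f\in\mathcal F_k}R_nf\ge\tfrac14\,2^{j\alpha}r_k\qquad\text{if }nP_{kj}\le2^{k-j-1}. \tag{11}$$

Indeed, if at most $2^{k-j}$ observations fall in $\mathcal S_{kj}$, then one set $A$ contains them all. So the maximum over $A$ of $n^{-1}\sum_i\mathbf 1_A(s_i)/p(s_i)$ is at least
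$$\frac1n\sum_i\frac{\mathbf 1_{\mathcal S_{kj}}(s_i)}{p(s_i)}\,\mathbf 1\{\text{fewer than }2^{k-j}\text{ other observations lie in }\mathcal S_{kj}\}.$$
By independence and Markov's inequality, this has mean at least $\frac12$. Subtracting $\mu(A)\le\frac14$ proves (11).

*Step 4. The cases $\alpha\ge\frac12$.* Let $l\ge2$. Consider the levels $2^l\le k<2^{l+1}$, and let $W_l$ be the total probability of the corresponding sets $\mathcal S_k$.

If $\alpha>\frac12$, put $i=0$ and $v=2^{1-l}W_l$. If $\alpha=\frac12$, choose $i\in\{0,\dots,2^l-1\}$ such that the sum of $P_{k,k-i}$ over these levels is at most $2^{-l}W_l$, and put $v=2^{1-2l}W_l$.

In both cases $v\le\frac12$, at least $2^{l-1}$ of the levels satisfy $P_{k,k-i}\le v$, and $2^{(k-i)\alpha}r_k=2^{-i/2}b_k'$. Apply (10) and (11) with $n=\lfloor2^{i-1}/v\rfloor\ge2^{i-2}/v$. This gives $V\sqrt v\ge c\,2^lb'_{2^{l+1}}$, that is,
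$$V^2W_l\ge c\,2^{3l}(b'_{2^{l+1}})^2\quad(\alpha>\tfrac12),\qquad V^2W_l\ge c\,2^{4l}(b'_{2^{l+1}})^2\quad(\alpha=\tfrac12).$$
Since $\sum W_l\le1$ and $b_k'$ is nonincreasing, summation over $l$ proves (8).

*Step 5. The case $\alpha<\frac12$.* We use only the set $\mathcal S_{k1}$, which has $M=2^{k+1}$ points, and its subsets $A$ of size $M/4$. Let $P_s$ be the probability of the point $s$. By the multinomial central limit theorem, the variables $\sqrt n\,R_n\mathbf 1_{\{s\}}$ converge jointly to $(\eta_s/\sqrt{P_s}-\zeta)/M$. Here the $\eta_s$ are independent standard normal variables, and $\zeta$ is centered and does not depend on $s$. The second moments are bounded, so
$$\lim_n\sqrt n\,\mathsf E\max_AR_n\mathbf 1_A=\frac1M\,\mathsf E\max_A\sum_{s\in A}\frac{\eta_s}{\sqrt{P_s}} .$$

At least $M/2$ points have $P_s\le2P_{k1}/M$. Form $M/4$ pairs of them and take the larger term from each pair. Each pair contributes at least $(M/(2\pi P_{k1}))^{1/2}$ to the expectation, so the limit is at least $c\,2^{k/2}/\sqrt{P_{k1}}$. Now (10), Fatou's lemma, and Hölder's inequality give
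$$V\ge c\sum_k\frac{b_k'}{\sqrt{P_{k1}}}\ge c\Big(\sum_k(b_k')^{2/3}\Big)^{3/2}.$$

*Step 6. Reliability.* We use a standard argument; cf. [14, Chapter 10]. Suppose that $\mathsf P\{\Delta_n>K/\sqrt n\}\le\frac18$ for all large $n$. Increasing $K$, we may assume this for all $n$. Let $X_n=n(Z_n-Z_n')$, where $Z_n'$ is an independent copy of $Z_n$. Then $\mathsf P\{\|X_n\|>2K\sqrt n\}\le\frac14$ in the norm of $C(T)$.

The variable $X_{nr}$ is a sum of $r$ independent symmetric copies of $X_n$. By Lévy's inequality, the largest of their norms exceeds $2K\sqrt{nr}$ with probability at most $\frac12$. Hence $\mathsf P\{\|X_n\|>2K\sqrt{nr}\}\le1/r$ for all integers $r\ge1$. It follows that $n\,\mathsf E\Delta_n\le\mathsf E\|X_n\|\le CK\sqrt n$, which contradicts (8) if $B=\infty$. ∎

The loss persists when the density is chosen separately for each sample size.

**Theorem 4.3.** *Let $\psi(u)=u^\alpha$ with $\alpha\ge\frac12$, let $\sigma$ be concave, and let $b_k\asymp(k+1)^{-\gamma}$ with $1<\gamma<\frac32$. The following statements hold with constants depending on $\alpha$, $d$, and $\sigma$.*

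(a) *For every integrand satisfying condition $\mathbf M$ and every $n$, there is a density with $\mathsf E\Delta_n\le Cn^{1-\gamma}$.*

(b) *There is an integrand satisfying condition $\mathbf M$ such that $\mathsf P\{\Delta_n\ge cn^{1-\gamma}\}\ge\frac1{26}$ for all $n\ge C$ and all densities.*

*Proof.* (a) In Theorem 3.1 take $z_k=1/(1+\log_2n)$ for $2^k\le n$, and $z_k=0$ otherwise. The second term of (5) is at most $C(1+\ln n)^{1/2}n^{-1/2}\le Cn^{1-\gamma}$.

Let $x_k=(n/(k+1))^{2\gamma/3}$ and $i=k-j$. Take $w_{kj}=x_k^{3/4}2^{i/4}/n$ if $2^i\le x_k$, and $w_{kj}=0$ otherwise. The sum of these weights is at most $Cn^{-1}\sum_{k<n}x_k\le C$. Since $a_{kj}\le2^{-i/2}b_k$, the first term of (5) is at most
$$C\sum_kb_k\min\big(1,x_k^{-1/2}\big)\le Cn^{1-\gamma}.$$

(b) Let $g$ be the integrand constructed in Theorem 4.2. Put $G=\sum_kb_k'\mathbf 1_{\mathcal S_{kk}}$ and $\Lambda=\int G\,d\mu<\infty$. Consider
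$$\tilde g(s,t)=g(s,t)+t^{(1)}G(s).$$
Since $\sigma(h)\ge h\sigma(1)$, a constant multiple of $\tilde g$ satisfies condition $\mathbf M$. Let $\Delta_n$ be the error for $\tilde g$. The function $g$ vanishes when $t^{(1)}=1$, so
$$|R_nG|\le\Delta_n,\qquad |R_ng(\cdot,t)|\le2\Delta_n\quad\text{for all }t .$$

Fix $n$ and a density. Let $E$ be the union of those $\mathcal S_{kk}$ for which $nP_{kk}\le\frac1{104}$. Fewer than $104n$ indices are excluded, so
$$\beta:=\int_EG\,d\mu\ge\sum_{k>104n}b_k'\ge cn^{1-\gamma}.$$
Split the sum $n^{-1}\sum_iG(s_i)/p(s_i)$ as $Y_0+Y_1+Y_2$. Here $Y_0$ comes from the observations outside $E$, $Y_1$ from the observations in $E$ that are alone in their set $\mathcal S_{kk}$, and $Y_2$ from the remaining ones.

We have $\mathsf EY_2\le\beta/104$, whence $\mathsf P\{Y_2\ge\beta/4\}\le\frac1{26}$. Feige's inequality [15] states that a sum of independent nonnegative variables, each with mean at most $1$, is less than its mean plus $1$ with probability at least $\frac1{13}$. Applied to $nY_0/\Lambda$, it gives $\mathsf P\{Y_0<\Lambda-\beta+\Lambda/n\}\ge\frac1{13}$. Since $Y_0+Y_1+Y_2\ge\Lambda-\Delta_n$, with probability at least $\frac1{26}$ we have
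$$Y_1\ge\tfrac34\beta-\Lambda/n-\Delta_n .$$

In (9), choose $f^{(k)}=b_k'\mathbf 1_{\{s_i\}}$ for each observation $s_i\in\mathcal S_{kk}$ counted in $Y_1$, and choose zero at all other levels. This yields $2\Delta_n\ge Y_1-\beta/4$. Hence $3\Delta_n\ge\beta/2-\Lambda/n$ with probability at least $\frac1{26}$, and (b) follows. ∎

**Example 4.1.** Let $\sigma$ be concave and, for small $h$,
$$\sigma(h)=\Big(\ln\frac1h\Big)^{-\bar\alpha}\Big(\ln\ln\frac1h\Big)^{-\gamma},\qquad\gamma>0 .$$
Then $b_k\asymp(k+1)^{-\gamma}$. For $\alpha\ge\frac12$, the entropy integral of [1] converges if and only if $\gamma>1$. By Theorems 4.1 and 4.2, condition $\mathbf M$ guarantees a density giving the rate $n^{-1/2}$ if and only if
$$\gamma>\tfrac32\quad(\alpha\ne\tfrac12),\qquad\gamma>2\quad(\alpha=\tfrac12).$$
The cases $\alpha<\frac12$ and $\alpha>\frac12$ differ at the next order. If $\gamma=\frac32$ and $\sigma$ has an extra factor $(\ln\ln\ln\frac1h)^{-\tau}$, the condition is $\tau>\frac32$ in the first case and $\tau>\frac12$ in the second.

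**Example 4.2.** Let $\psi(u)=(\log_2(u+1))^\lambda$ with $\lambda>0$. Condition $\mathbf M$ for this function implies condition $\mathbf M$ for $u^{1/4}$, up to a constant factor. On the other hand, if only the sets $\mathcal S_{k1}$ are kept in the proof of Theorem 4.2, the integrand satisfies (3) with a constant in place of $\varkappa$, and Steps 5 and 6 are unchanged. So, for concave $\sigma$ with $2^{k/2}\sigma_k$ nonincreasing up to a constant factor, the exact condition for this space is $\sum(2^{k/2}\sigma_k)^{2/3}<\infty$.

## 5. Concluding remarks

For $\psi(u)=u^\alpha$, condition $\mathbf M$ together with $B<\infty$ gives the rate of [1] for a suitable density. Neither membership in $\mathbf F_\psi(\Omega)$ nor condition $\mathbf H$ is needed, and the sample size depends on the reliability through $\ln(1/\delta)$ instead of $(\ln(1/\delta))^{2\alpha}$. On cubes, under the assumptions of Theorem 4.2, the number $B$ is the exact order of the best constant that can be guaranteed.

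The densities are built from the integrand, and the cost of sampling from them is not considered. For $\psi(u)=e^{au^\beta}$, Theorem 2.1 applies and is sharp, but we have not determined the analogue of $B$.
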